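\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\Pk}{\mathcal{P}_k}
\newcommand{\Kk}{\mathcal{K}_k}
\newcommand{\Pe}{\mathcal{P}_{\mathcal{E}}}
\newcommand{\Ke}{\mathcal{K}_{\mathcal{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\exend}{\hfill$\blacktriangle$}

\title{A Short Proof of the Convergence Rate of\\ Kernel Transfer Operators}
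\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel transfer operators represent the Perron--Frobenius and Koopman operators
of a dynamical system on a reproducing kernel Hilbert space. A theorem of Klus,
Schuster, and Muandet states that all four of them can be estimated from $n$
samples with error $O_p(n^{-1/2}\eps^{-1})$, where $\eps$ is the regularization
parameter. We prove it in a few lines, for the four operators at once and
uniformly in $\eps$, using the Cauchy--Schwarz inequality, the variance of a
sample mean, and Parseval's identity. The original proof yields only
$\eps^{-2}$, and the known proofs based on least-squares regression cover two of
the operators. We use the standing assumptions of the original paper, a bounded
kernel and a stationary process, and show by examples that neither can be
dropped. In particular, integrability of the kernel alone does not suffice. We
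also give the bounds that the same proof yields without these assumptions.
\end{abstract}

\section{Introduction}

The slow processes and metastable sets of a dynamical system can be read off
from the spectra of its transfer operators, which in practice have to be
estimated from data. \citet{KSM} introduced four regularized versions of these
operators on a reproducing kernel Hilbert space (RKHS): the kernel
Perron--Frobenius operator $\Pk$, the kernel Koopman operator $\Kk$, and their
embedded counterparts $\Pe$ and $\Ke$. Their Theorem~3.14 states that each of
these operators $\cS$ and its empirical estimate $\hS$ satisfy
\begin{equation}\label{eq:rate}
  \|\hS-\cS\| = O_p\big(n^{-1/2}\eps^{-1}\big).
\end{equation}
The power of $\eps$ is part of the claim, since their Remark~3.15 applies it
with $\eps=n^{-\alpha}$.

The proof given there compares two resolvents and loses a factor $\eps^{-1}$ for
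each, so that it arrives at $n^{-1/2}\eps^{-2}$. For $\Kk$ and $\Pe$, the rate
\eqref{eq:rate} can be obtained by interpreting the estimate as a vector-valued
ridge regression \citep{Gru12,MK20} and applying the analysis of \citet{SZ07},
as extended by \citet{SSG19} and \citet{PM20}. The last of these is the simplest
earlier proof we know. It does not cover $\Pk$ and $\Ke$, for which we are not
aware of an earlier proof of \eqref{eq:rate} with varying $\eps$.

In this note, we keep the error identity of Smale and Zhou and remove the
regression problem. In its place we use one observation: pairing the equation
that defines $\Kk f$ or $\Pk f$ with its own solution shows that these
operators, like the true transfer operators, are contractions in $L^2$ of the
invariant distribution. Our contributions are the following:
\begin{enumerate}[itemsep=0ex]
\item We prove \eqref{eq:rate} for all four operators by one short argument,
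with an explicit constant that is valid for all $n$ and $\eps$
(Sections~\ref{ssec:main} and~\ref{ssec:proof}).
\item We carry the argument over to nonstationary sampling and unbounded kernels
(Section~\ref{ssec:ext}).
\item We show that \eqref{eq:rate} can fail in both of these wider settings
(Section~\ref{sec:examples}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:rate} contains the
proof, its extensions, and a comparison with earlier proofs. The counterexamples
follow in Section~\ref{sec:examples} and a summary in
Section~\ref{sec:conclusion}. The proof of the main theorem uses nothing that
comes after Section~\ref{ssec:proof}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $X=X_t$ and $Y=X_{t+\tau}$ for two states of a Markov process on
$\mathbb{X}$ that are separated by the lag time $\tau$. The data $(x_i,y_i)$,
$i=1,\dots,n$, are independent copies of $(X,Y)$, as in
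\citet[Section~2.2]{KSM}.

\subsection{Reproducing Kernel Hilbert Spaces}

Let $\HH$ be a separable RKHS on $\mathbb{X}$ with measurable kernel $k$ and
feature map $\phi(x)=k(x,\cdot)$. Thus $\langle f,\phi(x)\rangle=f(x)$ and
$\|\phi(x)\|^2=k(x,x)$. We always assume that
\begin{equation}\label{eq:int}
  \E[k(X,X)]<\infty \quad\text{and}\quad \E[k(Y,Y)]<\infty .
\end{equation}
Then $f(X)$ and $f(Y)$ are square-integrable for every $f\in\HH$, and the
$\HH$-valued expectations below exist as Bochner integrals.

Fix an orthonormal basis $(e_j)$ of $\HH$. Parseval's identity for $\phi(x)$
reads $\sum_j e_j(x)^2=k(x,x)$. The operator norm and the Hilbert--Schmidt norm
satisfy $\|A\|^2\le\|A\|_\HS^2=\sum_j\|Ae_j\|^2$, and neither changes when $A$
is replaced by its adjoint. If $\xi_1,\dots,\xi_n$ are independent copies of a
square-integrable random element $\xi$ of a separable Hilbert space, then
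expanding the square gives
\begin{equation}\label{eq:var}
  \E\Big\|\frac1n\sum_{i=1}^n(\xi_i-\E\xi)\Big\|^2
  =\frac{\E\|\xi\|^2-\|\E\xi\|^2}{n}\le\frac{\E\|\xi\|^2}{n}.
\end{equation}

\subsection{Kernel Transfer Operators}

For $U,V\in\{X,Y\}$, with corresponding data $u_i,v_i$, the covariance operator
and its empirical estimate are
\[
  \cC_{UV}f=\E[f(V)\,\phi(U)]
  \quad\text{and}\quad
  \hC_{UV}f=\frac1n\sum_{i=1}^n f(v_i)\,\phi(u_i).
\]
Their adjoints are $\cC_{VU}$ and $\hC_{VU}$. Both $\cC_{XX}$ and $\hC_{XX}$ are
positive semidefinite. Hence, for $\eps>0$, the operators $\cC_{XX}+\eps\I$ and
$\hC_{XX}+\eps\I$ have inverses of norm at most $1/\eps$.

\begin{definition}[Kernel transfer operators, \citealt{KSM}]
For $\eps>0$, let
\[
  \Kk=(\cC_{XX}+\eps\I)^{-1}\cC_{XY},\qquad
  \Pk=(\cC_{XX}+\eps\I)^{-1}\cC_{YX},
\]
and let $\Pe=\Kk^*$ and $\Ke=\Pk^*$ be their adjoints. The empirical estimates
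are obtained by replacing each covariance operator by its estimate.
\end{definition}

\section{Convergence of Kernel Transfer Operators}\label{sec:rate}

\subsection{Main Results}\label{ssec:main}

\citet{KSM} define covariance operators for bounded kernels (their
Definition~2.5) and take the process to be stationary (their Section~2.3). The
following is their theorem in this setting, in a nonasymptotic form.

\begin{theorem}\label{thm:main}
Let $k(x,x)\le\kappa$ for all $x$, and let $X$ and $Y$ have the same
distribution $\pi$. Then, for each $\cS\in\{\Pk,\Kk,\Pe,\Ke\}$, all $n\ge1$, and
all $\eps>0$,
\[
  \E\|\hS-\cS\|^2\le\E\|\hS-\cS\|_\HS^2
  \le\frac{4\kappa\,\E[k(X,X)]}{n\eps^2}.
\]
In particular, for $0<\delta<1$, we have
$\|\hS-\cS\|\le 2\kappa\,\delta^{-1/2}n^{-1/2}\eps^{-1}$ with probability at
least $1-\delta$. Thus \eqref{eq:rate} holds for fixed $\eps$ and along every
sequence $\eps=\eps_n>0$.
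\end{theorem}

\begin{remark}
The original theorem admits two broader readings, and it is false under both.
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item Its statement lists \eqref{eq:int} without repeating boundedness, and a
footnote to their Definition~2.5 offers \eqref{eq:int} as a substitute. With
this substitution, \eqref{eq:rate} fails even for fixed $\eps$
(Example~\ref{ex:one}). For varying $\eps$, no moment condition can replace
boundedness (Example~\ref{ex:two}).
\item Elsewhere in their paper, $X$ is drawn from a distribution that need not
be invariant, such as the uniform one. For arbitrary distributions and varying
$\eps$, \eqref{eq:rate} fails for $\Pk$ and $\Ke$ (Example~\ref{ex:three}).
\end{enumerate}
Table~\ref{tab:rates} lists what we prove in these wider settings.
\end{remark}

\begin{table}[htb]
\centering
\caption{Bounds in probability on $\|\hS-\cS\|$ for $0<\eps\le1$.}
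\label{tab:rates}
\smallskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
$k(x,x)$ & Sampling & $\Kk$, $\Pe$ & $\Pk$, $\Ke$ & Result\\ \hline
bounded & stationary & $n^{-1/2}\eps^{-1}$ & $n^{-1/2}\eps^{-1}$
  & Theorem~\ref{thm:main}\\
bounded & bounded density ratio & $n^{-1/2}\eps^{-1}$ & $n^{-1/2}\eps^{-1}$
  & Prop.~\ref{prop:nonstat}\\
bounded & arbitrary & $n^{-1/2}\eps^{-1}$ & $n^{-1/2}\eps^{-3/2}$
  & Prop.~\ref{prop:nonstat}\\
square-integrable & arbitrary & $n^{-1/2}$, $\eps$ fixed
  & $n^{-1/2}$, $\eps$ fixed & Prop.~\ref{prop:unbdd}\\
integrable & arbitrary & $o(1)$, $\eps$ fixed & $o(1)$, $\eps$ fixed
  & Prop.~\ref{prop:unbdd}\\ \hline
\end{tabular}
\end{table}

\subsection{Proof of the Convergence Rate}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking adjoints if necessary, we have $\cS=(\cC_{XX}+\eps\I)^{-1}\cC_{UV}$,
where $(U,V)$ is $(X,Y)$ or $(Y,X)$. Fix $f\in\HH$ and set
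\[
  g=\cS f,\qquad \xi=f(V)\,\phi(U)-g(X)\,\phi(X).
\]
The definition of $g$ says that $\E\xi=\eps g$. Taking the inner product with
$g$ gives
\begin{equation}\label{eq:pair}
  \E[g(X)^2]+\eps\|g\|^2=\E[f(V)\,g(U)].
\end{equation}
Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Since $X$, $U$, and $V$ all
have distribution $\pi$, the Cauchy--Schwarz inequality in \eqref{eq:pair}
yields $\|g\|_\pi\le\|f\|_\pi$. Hence
$\E\|\xi\|^2\le\kappa\,(\|f\|_\pi+\|g\|_\pi)^2\le4\kappa\|f\|_\pi^2$.

If $\xi_i$ denotes the value of $\xi$ at the $i$th data pair, then
\begin{equation}\label{eq:res}
  (\hC_{XX}+\eps\I)(\hS-\cS)f=\hC_{UV}f-\hC_{XX}\,g-\eps g
  =\frac1n\sum_{i=1}^n(\xi_i-\E\xi).
\end{equation}
By $\|(\hC_{XX}+\eps\I)^{-1}\|\le1/\eps$ and \eqref{eq:var},
\[
  \E\|(\hS-\cS)f\|^2\le\frac{\E\|\xi\|^2}{n\eps^2}
  \le\frac{4\kappa\,\|f\|_\pi^2}{n\eps^2}.
\]
Now sum over $f=e_j$ and use $\sum_j\|e_j\|_\pi^2=\E[k(X,X)]$. The bound in
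probability follows by Markov's inequality.
\end{proof}

\subsection{Nonstationary Sampling and Unbounded Kernels}\label{ssec:ext}

The identities \eqref{eq:pair} and \eqref{eq:res} require only \eqref{eq:int}.
In the proofs below, we keep the notation of Section~\ref{ssec:proof} and again
reduce to $\Kk$ and $\Pk$ by taking adjoints.

\begin{proposition}\label{prop:nonstat}
Let $k(x,x)\le\kappa$ for all $x$, and let $X$ and $Y$ have arbitrary
distributions $\PP_X$ and $\PP_Y$. Then
\[
  \E\|\hS-\cS\|_\HS^2\le\frac{(1+\sqrt\rho)^2\kappa^2}{n\eps^2}
\]
in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item $\cS\in\{\Kk,\Pe\}$ and $\rho=1$;
\item $\cS\in\{\Pk,\Ke\}$ and $\PP_Y\le\rho\,\PP_X$;
\item $\cS\in\{\Pk,\Ke\}$ and $\rho=\kappa/\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q$ be the left-hand side of \eqref{eq:pair}. In each case,
$\E[g(U)^2]\le\rho q$: in (i) because $U=X$, in (ii) by assumption, and in (iii)
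because $g(U)^2\le\kappa\|g\|^2$. The Cauchy--Schwarz inequality in
\eqref{eq:pair} gives $\E[g(X)^2]\le q\le\rho\,\E[f(V)^2]$. Hence
$\E\|\xi\|^2\le(1+\sqrt\rho)^2\kappa\,\E[f(V)^2]$, and we conclude as before.
\end{proof}

Case (ii) includes uniform sampling from a state space of finite volume when the
transition density is bounded by some $M$, with
$\rho=M\operatorname{vol}(\mathbb{X})$.

\begin{proposition}\label{prop:unbdd}
Assume only \eqref{eq:int}, and let $\cS$ be any of the four operators.
\begin{enumerate}[label=(\roman*),itemsep=0ex]
\item For fixed $\eps$, we have $\|\hS-\cS\|_\HS\to0$ almost surely.
\item If $k(X,X)$ and $k(Y,Y)$ are square-integrable, then
$\E\|\hS-\cS\|_\HS^2=O(1/n)$ for fixed $\eps$.
\item Let $X$ and $Y$ have the same distribution. Put $m=\E[k(X,X)]$ and
$m_\kappa=\E[k(X,X)\mathbf{1}_{\{k(X,X)>\kappa\}}]$. Then, for all $n\ge1$ and
$\eps,\kappa>0$,
\[
  \E\|\hS-\cS\|_\HS\le\frac{2\sqrt m}{\eps}
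  \Big(\sqrt{\kappa/n}+2\sqrt{m_\kappa}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $a\otimes b$ for the operator $f\mapsto\langle b,f\rangle a$, whose
Hilbert--Schmidt norm is $\|a\|\|b\|$. The map $f\mapsto\xi$ is the random
operator
\[
  Z=\phi(U)\otimes\phi(V)-\phi(X)\otimes\cS^*\phi(X),
\]
and \eqref{eq:res} gives
$\eps\|\hS-\cS\|_\HS\le\|\frac1n\sum_i(Z_i-\E Z)\|_\HS$. Moreover,
\[
  \|Z\|_\HS\le\sqrt{k(X,X)\,k(Y,Y)}+\|\cS\|\,k(X,X).
\]
So $Z$ is integrable. Sample means of integrable i.i.d.\ elements of a separable
Banach space converge almost surely to the expectation
\citep[Corollary~7.10]{LT91}, which proves (i). In (ii), $Z$ is
square-integrable and \eqref{eq:var} applies.

For (iii), the contraction property did not use boundedness, so
$\E\|\cS^*\phi(X)\|^2=\sum_j\|\cS e_j\|_\pi^2\le m$. Obtain $Z'$ from $Z$ by
setting the left factor of each of the two tensor products to zero whenever its
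norm exceeds $\sqrt\kappa$. Then $\E\|Z'\|_\HS^2\le4\kappa m$ and, by the
Cauchy--Schwarz inequality, $\E\|Z-Z'\|_\HS\le2\sqrt{m\,m_\kappa}$. The centered
sample mean of $Z'$ has expected norm at most $2\sqrt{\kappa m/n}$ by
\eqref{eq:var}. That of $Z-Z'$ has expected norm at most $4\sqrt{m\,m_\kappa}$
by the triangle inequality.
\end{proof}

Part (iii) is a substitute for \eqref{eq:rate} under the integrability
hypothesis printed in the original theorem. It reduces to \eqref{eq:rate} when
$m_\kappa=0$ for some $\kappa$.

\subsection{Relationships with Other Proofs}

\subsubsection{Resolvent Perturbation}

\citet{KSM} split $\hS-\cS$ into two terms, quote the convergence of empirical
covariance operators from \citet{FBG07}, and bound the difference of the two
resolvents by $\eps^{-2}\|\hC_{XX}-\cC_{XX}\|$. This last step costs the
additional power of $\eps$. The proof above needs neither the splitting nor the
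quoted result. The population resolvent is absorbed into $g$, which is measured
only in $L^2(\pi)$, where it stays bounded as $\eps\to0$.

\subsubsection{Kernel Ridge Regression}

For $U=X$, identity \eqref{eq:res} is the one behind \citet[Theorem~1]{SZ07}.
They combine it with an exponential inequality, as do \citet{SSG19} for
RKHS-valued outputs. Using only second moments at this point is the approach of
\citet[Proposition~3.2]{PM20}. We owe both steps to these works.

The difference lies in the rest of the argument. To reach \eqref{eq:rate} along
the lines of Park and Muandet, one sets up a vector-valued RKHS with its
sampling and inclusion operators, shows that the regularized solution minimizes
a penalized risk, and bounds the variance by comparing its risk with that of
zero. One then identifies this RKHS with the Hilbert--Schmidt operators on $\HH$
\citep{MK20}. Here, all of this is replaced by \eqref{eq:pair}, which is the
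usual energy estimate for a coercive equation, and a sum over a basis. Their
sharper constant is not lost. For $U=X$, we have $\xi=(f(Y)-g(X))\,\phi(X)$, and
\eqref{eq:pair} gives $\E[(f(Y)-g(X))^2]\le\E[f(Y)^2]$, so that the factor $4$
can be omitted.

Removing the regression problem is also what brings in $\Pk$ and $\Ke$. Ridge
regression backward in time produces $(\hC_{YY}+\eps\I)^{-1}\hC_{YX}$. This is
not the estimate of $\Pk$, because $\hC_{YY}$ and $\hC_{XX}$ differ even for a
stationary process. In Section~\ref{ssec:proof}, the order of $U$ and $V$ plays
no role.

Other work on conditional mean embeddings and Koopman operators includes the
approximation error or allows data from a single trajectory; see \citet{LMMG22},
\citet{Phi23}, and \citet{KVR26}. These questions lie outside the theorem
considered here.

\section{Counterexamples}\label{sec:examples}

All examples use the Ornstein--Uhlenbeck process
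$\mathrm{d}X_t=-X_t\,\mathrm{d}t+\sqrt2\,\mathrm{d}W_t$, whose invariant
distribution is $\pi=\mathcal{N}(0,1)$. Thus $Y=rX+\sqrt{1-r^2}\,N$, where
$r=e^{-\tau}\in(0,1)$ and $N$ is standard normal and independent of $X$. It
suffices to treat $\Kk$ and $\Pk$.

We take kernels $k(x,x')=\sum_{j\ge0}h_j(x)h_j(x')$, where the $h_j\not\equiv0$
are measurable and no two of them are nonzero at the same point. The $h_j$ then
form an orthonormal basis of $\HH$ in which $\cC_{XX}$ and $\hC_{XX}$ are
diagonal. Put
\[
  c_j=\E[h_j(X)^2],\qquad b_j=\E[h_0(V)h_j(U)],\qquad
  \eta_j=h_0(V)h_j(U)-\frac{b_j}{c_j+\eps}\,h_j(X)^2 .
\]
Setting $f=h_0$ in \eqref{eq:res} and taking the inner product with $h_j$ gives
\begin{equation}\label{eq:lower}
  \|\hS-\cS\|\ge|\langle h_j,(\hS-\cS)h_0\rangle|
  =\frac{1}{\hat c_j+\eps}\,
   \Big|\frac1n\sum_{i=1}^n(\eta_{j,i}-\E\eta_j)\Big|,
\end{equation}
where $\eta_{j,i}$ is the value of $\eta_j$ at the $i$th data pair and
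$\hat c_j=\frac1n\sum_i h_j(x_i)^2\to c_j$ almost surely.

\subsection{Fixed Regularization}

\begin{example}[Integrability is not enough]\label{ex:one}
Let $X\sim\pi$, fix $\eps>0$, and use the single function $h_0(x)=e^{x^2/8}$.
Then $\E[k(X,X)]=\sqrt2$, so \eqref{eq:int} holds. The covariance matrix of
$(X,Y)$ has eigenvalues $1\pm r<2$, which implies
$\E[h_0(X)^2h_0(Y)^2]<\infty$. On the other hand, $\E[h_0(X)^4]=\infty$ and
$b_0>0$. Hence $\eta_0$ has infinite variance.

It follows that $n^{-1/2}\sum_i(\eta_{0,i}-\E\eta_0)$ is not bounded in
probability, by the following standard symmetrization argument. If it were, then
so would be $T_n=n^{-1/2}\sum_i\zeta_i$, where each $\zeta_i$ is the difference
of $\eta_{0,i}$ and an independent copy. Write $T_n=T_n'+T_n''$, where $T_n'$
collects the terms with $|\zeta_i|\le M$. By symmetry, $(T_n',T_n'')$ and
$(T_n',-T_n'')$ have the same distribution. For $t>0$ and large $M$, the central
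limit theorem therefore gives
\[
  \PP[T_n\ge t]\ge\tfrac12\,\PP[T_n'\ge t]\to\tfrac12\,\PP[N\ge t/s_M],
  \qquad s_M^2=\E[\zeta_1^2\mathbf{1}_{\{|\zeta_1|\le M\}}].
\]
Since $s_M\to\infty$ as $M\to\infty$, we get $\liminf_n\PP[T_n\ge t]\ge\frac14$
for every $t$, a contradiction. By \eqref{eq:lower}, $\|\hS-\cS\|$ is not
$O_p(n^{-1/2})$ for any of the four operators. \exend
\end{example}

\subsection{Vanishing Regularization}

Now let $h_0=\mathbf{1}_{[-1,0)}$. For $j\ge1$, let each $h_j$ be bounded,
nonnegative, and zero outside $[0,1]$, with $c_j>0$. We claim that
\eqref{eq:rate} fails along some sequence $\eps_n$ if
\begin{equation}\label{eq:crit}
  L^2:=\sup_j\E[h_j(U)^2]<\infty
  \quad\text{and}\quad
  \theta_j:=\frac{b_j}{c_j}\sqrt{\E[h_j(X)^4]}\to\infty .
\end{equation}
Indeed, choose $\eps=c_j$. Then $\E\eta_j=b_j/2\le L/2$, so the standard
deviation $\sigma_j$ of $\eta_j$ is at least $(\theta_j-3L)/2$ by the triangle
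inequality. For fixed $j$, the right-hand side of \eqref{eq:lower}, multiplied
by $\sqrt n\,\eps$, converges in distribution to $\sigma_j|N|/2$. Since
$\PP[|N|\ge\frac12]>\frac12$, there are $n_1<n_2<\dots$ such that
\[
  \PP\big[\sqrt{n}\,\eps\,\|\hS-\cS\|\ge\sigma_j/4\big]\ge\tfrac12
  \qquad\text{for } n=n_j \text{ and } \eps=c_j .
\]
As $\sigma_j\to\infty$, any sequence with $\eps_{n_j}=c_j$ violates
\eqref{eq:rate}.

\begin{example}[No moment condition is enough]\label{ex:two}
Let $X\sim\pi$, and let $\Lambda\colon[0,\infty)\to[0,\infty)$ be any
nondecreasing function. Choose $0<p_j\le32^{-2j}$ with
$\sum_jp_j\Lambda(64^j)<\infty$. Since $\pi([0,1])>\frac13$, there are pairwise
disjoint intervals $A_j,B_j\subset[0,1]$, $j\ge1$, with $\pi(A_j)=16^{-j}$ and
$\pi(B_j)=p_j$. Set
\[
  h_j=32^j\sqrt{p_j}\;\mathbf{1}_{A_j}+8^j\,\mathbf{1}_{B_j}.
\]
Then $k(x,x)=64^j$ on $B_j$ and $k(x,x)\le1$ outside these intervals, so
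$\E[\Lambda(k(X,X))]<\infty$. We have
\[
  \E[h_j(U)^2]=c_j=2\cdot64^jp_j\le2\cdot16^{-j},\qquad
  \sqrt{\E[h_j(X)^4]}\ge64^j\sqrt{p_j}.
\]
The density of $(U,V)$ is at least some $\gamma>0$ on $[-1,1]^2$, and that of
$X$ is at most $1$. Hence $b_j\ge\gamma\,\E[h_j(X)]\ge\gamma\,2^j\sqrt{p_j}$ and
$\theta_j\ge\gamma\,2^{j-1}$. Thus \eqref{eq:crit} holds, and \eqref{eq:rate}
fails for all four operators. \exend
\end{example}

\begin{example}[Arbitrary sampling is not allowed]\label{ex:three}
Let $h_j=\mathbf{1}_{A_j}$ with $A_j=[2^{-j},2^{1-j})$, so that $k(x,x)\le1$.
Draw $X$ from any positive density on $\mathbb{R}$ with
$\PP[X\in A_j]=16^{-j}$. For $\cS=\Pk$, we have
\[
  b_j=\PP[-1\le X<0,\;Y\in A_j]\ge\gamma\,2^{-j}
\]
for some $\gamma>0$, because the transition density is bounded away from zero on
$[-1,1]^2$. Hence $\theta_j=b_j/\sqrt{c_j}\ge\gamma\,2^j$. Thus \eqref{eq:crit}
holds, and \eqref{eq:rate} fails for $\Pk$ and $\Ke$. \exend
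\end{example}

\section{Conclusion}\label{sec:conclusion}

The rate $n^{-1/2}\eps^{-1}$ follows from using the equation $\E\xi=\eps g$
twice. Paired with $g$, it bounds the second moment of $\xi$ independently of
$\eps$. Subtracted from its empirical counterpart, it expresses the error as one
resolvent applied to a centered sample mean. This covers all four kernel
transfer operators for bounded kernels and stationary processes, and the
examples show that neither hypothesis can be dropped. Like the original theorem,
the result concerns the estimation error only. The approximation error as
$\eps\to0$ is a separate problem.

\end{document}
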